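# Current-Sensorless Finite-Time Regulation of a DC-DC Buck Converter With ZIP Load and Its Largest Robust Domain of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constant power part of a ZIP load can destabilize a buck converter and drive its voltage to zero. He et al. regulated the averaged model of converter, load and power line from an ellipsoid of initial errors, provided that the resistive load dominates the power load. Their scheme needs all three states, the nominal parameters and a linear disturbance model. This paper uses a relay and a first-order filter driven by the voltage. First, the duty ratio is left unconstrained, as in their analysis. An adaptive controller that knows no circuit parameter then regulates the voltage from every initial state with positive voltage, for every ZIP load. Unmodelled matched and mismatched disturbances are rejected exactly in finite time if the data are bounded and the load and capacitor disturbance have bounded rates. Second, the duty ratio is confined to $[0,1]$, and the disturbances may be any that keep the reference duty ratio in a given closed subinterval of $(0,1)$. We determine the largest set from which any causal controller can regulate uniformly. With known constant parameters and a known initial line-current error, one voltage-feedback controller attains this whole set, which strictly contains the earlier ellipsoid. Finally, explicit subsets are evaluated for the circuit of He et al.

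**Index Terms.** DC-DC buck converter, ZIP load, domain of attraction, sensorless control, adaptive control, input saturation.

## I. Introduction

### A. Literature review

A buck converter in a DC distribution system has to hold its output voltage while the source, the load and the rest of the grid vary. The load is commonly described by parallel impedance, current and power (ZIP) components. The last of these has negative incremental resistance and is singular at zero voltage. The domain of attraction is therefore a central part of any stability result.

Energy-based designs usually require the resistive component to dominate the power component, as in [2]. He et al. [1] treat a converter with a power line and time-varying disturbances in this way. For $RP<v_\star^2$ and known disturbances, they prove asymptotic stability with an ellipsoidal domain. With an observer for disturbances generated by a known linear system, they obtain local stability. They leave two questions about this converter open: enlarging the domain, and removing the current sensors when the load is unknown.

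Other designs remove the load condition. The controller of [3] handles constant loads, using the inductor current, the voltage derivative and a bound on the load power. In [4], the domain grows with the gains, and bounded disturbances give local input-to-state stability. These results become global when the singularity of the load is removed. Time-varying loads with a dynamic model are treated in [5].

Voltage-only designs are more recent. The controller of [6] uses the load characteristic, and its adaptive version needs the load current and an excitation condition. In [7], integral action rejects a constant disturbance, and stability is proved by linearization.

Two general methods are also close to this work. Second-order sliding modes give exact output-feedback regulation when bounds on the uncertainty are known [8], [9], and they have been applied to buck converters [10]. Gain switching [11] and funnel control with filters [12], [13] keep the error in a prescribed tube without such bounds and without derivatives.

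### B. Contribution

This paper makes three contributions for the model of [1].

1. With an unconstrained duty ratio, the domain of attraction becomes the whole half-space of positive voltages (Proposition 3). No load condition, current measurement, parameter value, known bound, disturbance model or excitation is needed. For bounded data in the sense of Assumption 1, regulation is exact after a finite time and the gains stay bounded.
2. With the duty ratio in $[0,1]$, the largest robust domain over all causal controllers is identified. Under Assumption 2, which includes known parameters, one voltage-feedback controller attains all of it (Proposition 6).
3. This domain contains an explicit family of ellipsoids, of which the one in [1] is a single member (Proposition 4).

To the best of our knowledge, the first two results have not been obtained before for this system.

Section II gives the model and the objectives. Section III contains the designs and proofs, Section IV a numerical example, and Section V the conclusion.

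## II. System model and problem formulation

### A. System model

Let $x_1$ be the inductor current, $v>0$ the capacitor voltage and $x_3$ the line current. As in [1], the currents may have either sign, and the averaged model is

$$
\begin{aligned}
L_1\dot x_1&=-rx_1+E\mu-v+d_1,\\
C\dot v&=x_1-g(t,v)-x_3+d_2,\qquad g=Gv+I+P/v,\\
L_2\dot x_3&=v-R_2x_3+d_3.
\end{aligned}\tag{1}
$$

Here $\mu$ is the duty ratio, $G=1/R$, and $d_1,d_2,d_3$ are disturbances. The parameters are the true ones, so no mismatch has to be lumped into the disturbances.

For a set point $v_\star>0$ and any choice of $x_3^\star(0)$, the reference motion is defined by

$$
\begin{aligned}
L_2\dot x_3^\star&=v_\star-R_2x_3^\star+d_3,\qquad x_1^\star=g(t,v_\star)+x_3^\star-d_2,\\
E\mu^\star&=L_1\dot x_1^\star+rx_1^\star+v_\star-d_1.
\end{aligned}\tag{2}
$$

Our controllers do not compute these signals. The error $\boldsymbol e=(x_1-x_1^\star,\ v-v_\star,\ x_3-x_3^\star)$ lies in $\mathcal X=\{e_2>-v_\star\}$. With $u=\mu-\mu^\star$, it satisfies

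$$
\begin{aligned}
L_1\dot e_1&=-re_1-e_2+Eu,\\
C\dot e_2&=e_1-\Big(G-\frac{P}{vv_\star}\Big)e_2-e_3,\\
L_2\dot e_3&=e_2-R_2e_3.
\end{aligned}\tag{3}
$$

Once $v\equiv v_\star$, we have $e_1=e_3$, and both decay at the rate $R_2/L_2$.

Differentiating the second equation of (1) gives $\ddot v=b\mu+F$, where $b=E/(L_1C)$ and

$$
CF=\frac{d_1-v-r(C\dot v+g+x_3-d_2)}{L_1}-\frac{v-R_2x_3+d_3}{L_2}-g_t-g_v\dot v+\dot d_2.\tag{4}
$$

For comparison, the domain in [1, Propositions 1 and 2] requires $RP<v_\star^2$. Its projection onto the circuit errors is

$$
L_1e_1^2+Ce_2^2+L_2e_3^2<C\,(v_\star-RP/v_\star)^2.\tag{5}
$$

### B. Problem formulation

In the first problem $\mu$ may take any real value, as in the stability analysis of [1].

**Assumption 1.** The numbers $L_1,C,L_2,R_2>0$ and $r\ge0$ are constant. The functions $E>0$, $1/E$, $d_1$, $d_3$ are measurable and locally bounded. The functions $G,I,P,d_2$ are locally Lipschitz in time.

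We say that the *data are bounded* on an interval if all these functions, and the derivatives of $G,I,P,d_2$, are essentially bounded there. Every disturbance generated by a linear system, as in [1], satisfies Assumption 1. The objective is to keep $v>0$ and bring $v$ to $v_\star$, knowing only $v_\star$ and the measured voltage.

In the second problem $\mu\in[0,1]$ is enforced.

**Assumption 2.** Assumption 1 holds with constant $E>0$ and $G,I,P\ge0$. The circuit parameters and the number $e_3(0)$ are known. The admissible disturbances are all those for which $\mu^\star(t)\in[\mu_-,\mu_+]$ almost everywhere, where $0<\mu_-\le\mu_+<1$ are known.

If the reference is defined with $x_3^\star(0)=x_3(0)$, then $e_3(0)=0$ and no current is ever read. The initial line transient is then part of $\mu^\star$.

A causal controller *regulates robustly from* $p\in\mathcal X$ if all solutions with $\boldsymbol e(0)=p$ stay in one compact subset of $\mathcal X$ and tend to zero, uniformly over the admissible disturbances. The objective is to achieve this from as many $p$ as possible.

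## III. Controller design and stability analysis

The design has three steps.

1. A fixed-gain loop makes $v$ follow a reference $v_r$.
2. A switching rule tunes its gains when nothing is known and $\mu$ is unconstrained.
3. A choice of $v_r$ recovers the largest robust domain when $\mu\in[0,1]$.

### A. Fixed-gain loop design

Write $\lceil x\rfloor^a=|x|^a\operatorname{sign}x$, $\varepsilon=v-v_r$ and $w=\dot\varepsilon$. For gains $U,\ell,\gamma>0$, the loop is

$$
\begin{aligned}
\dot z&=h:=\ell\lceil\varepsilon-z\rfloor^{1/2},\qquad z(0)=\varepsilon(0),\\
\sigma&=\varepsilon+(\ell/\gamma)^2(\varepsilon-z),\\
\mu&\in\tfrac12-U\operatorname{Sign}\sigma,
\end{aligned}\tag{6}
$$

where $\operatorname{Sign}0=[-1,1]$. The filter is Levant's first-order differentiator [8] without its integral term. The switching curve is that of his controller with a prescribed convergence law [9].

Solutions are those of the differential inclusion. They exist locally when the right-hand side has nonempty compact convex values and is upper semicontinuous in the state, measurable in time and locally bounded. They can then be continued while they remain in a compact set [14, §7]. These conditions hold here, and every claim below concerns all solutions.

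Put $J_+(x)=\max\{x/2,2x\}$ and $J_-(x)=\min\{x/2,2x\}$. These increasing functions are inverse to each other. We repeatedly use an elementary fact: if $D$ is absolutely continuous and $\dot D\le0$ almost everywhere on $\{D>0\}$, then $D\le0$ persists once it holds.

The filter recovers the sign of $w$ exactly and its size within a factor of two.

**Proposition 1.** Let $w$ be locally absolutely continuous on $[0,\bar t)$, with $|\dot w|\le M\le\ell^2/8$. Then

$$
J_-(w)\le h\le J_+(w)\qquad\text{for } T_1:=|w(0)|/\ell^2\le t<\bar t.\tag{7}
$$

*Proof:* The function $\lceil h\rfloor^2=\ell^2(\varepsilon-z)$ has derivative $\ell^2(w-h)$. Let $D=\lceil h\rfloor^2-\lceil J_+(w)\rfloor^2$. Where $D>0$ we have $h>J_+(w)$, so

$$
\dot D\le-(\ell^2-8M)w\quad\text{if }w\ge0,\qquad
\dot D\le-\tfrac12(\ell^2-M)|w|\quad\text{if }w<0.
$$

Hence the upper inequality in (7) persists once it holds. By symmetry, so does the lower one.

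Since $h(0)=0$, both hold initially if $w(0)=0$. Otherwise we may assume $w(0)<0$. Then the lower one holds initially, and $D(0)=w(0)^2/4$. On $[0,T_1]$ we have $w\le-\frac78|w(0)|$. If $D$ stayed positive there, it would decrease by at least $\frac{49}{128}w(0)^2>D(0)$, which is impossible. ∎

Next consider the acceleration bounds

$$
|\dot w|\le M,\qquad \dot w\operatorname{sign}\sigma\le-m\ \text{ whenever }|\sigma|>\eta,\tag{8}
$$

understood almost everywhere. The number $\eta\ge0$ will account for measurement noise.

**Proposition 2.** Let $z,\sigma$ be given by (6) on $[0,\bar t)$, let $2\gamma^2\le m\le M\le\ell^2/8$, and let $A>0$.

(a) Suppose that (8) and $|\varepsilon|\le A$ hold on $[0,\bar t)$. Then

$$
|w|\le W:=\max\big\{(1+M/\ell^2)|w(0)|,\ 2\gamma\sqrt{A+\eta}\big\}.
$$

For $t\ge3W/m$,

$$
\frac{d}{dt}|\varepsilon|\le-\frac\gamma2\sqrt{|\varepsilon|-\eta}\quad\text{whenever }|\varepsilon|>\eta.\tag{9}
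$$

Consequently $|\varepsilon|\le\eta$ for $t\ge 3W/m+4\sqrt A/\gamma$.

(b) Let $m\ge48\gamma^2$ and $\eta<A$. Suppose only that (8) holds until $(\varepsilon,w)$ first leaves the box $|\varepsilon|<A$, $|w|<3\gamma\sqrt A$. If $|\varepsilon(0)|<A/2$ and $|w(0)|\le\gamma\sqrt A$, then it never leaves, and $|\varepsilon|\le\eta$ for $t\ge5\sqrt A/\gamma$.

*Proof:* (a) On $[0,T_1]$ we have $|w|\le W$, and $T_1\le W/m$. For $t\ge T_1$, put $s(x)=-\gamma\lceil x\rfloor^{1/2}$ and consider the band

$$
J_-(s(\varepsilon+\eta))\le w\le J_+(s(\varepsilon-\eta)).\tag{10}
$$

It is nonempty, and both of its edges lie in $[-W,W]$.

Above the band, (7) gives $h\ge J_-(w)>s(\varepsilon-\eta)$. Since $\sigma=\varepsilon+\lceil h\rfloor^2/\gamma^2$, this means $\sigma>\eta$, and hence $\dot w\le-m$. Being above the band is equivalent to $S>0$, where

$$
S=\lceil w\rfloor^2+\gamma^2\min\{4(\varepsilon-\eta),\ (\varepsilon-\eta)/4\}.
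$$

There $\dot S\le(-2m+4\gamma^2)|w|\le0$. Thus the upper inequality in (10) persists once it holds, and by symmetry so does the lower one.

At most one of them fails at $T_1$. While it fails, $w$ moves monotonically inside $[-W,W]$ at a rate of at least $m$. This lasts at most $2W/m$. Afterwards (10) holds, and it implies (9). By (9), $\sqrt{|\varepsilon|-\eta}$ decreases at a rate of at least $\gamma/4$ while it is positive.

(b) Apply (a) up to a supposed first exit. We have $W\le\sqrt8\,\gamma\sqrt A<3\gamma\sqrt A$ and $3W^2/m\le A/2$. Therefore

$$
|\varepsilon|\le\max\{\eta,\ |\varepsilon(0)|+3W^2/m\}<A,
$$

so no exit occurs. Finally, $3W/m<\sqrt A/\gamma$. ∎

### B. Adaptive design for an unconstrained duty ratio

Choose any $T,\lambda,U_0,\ell_0>0$ and $\theta\in(0,1)$. Define

$$
\begin{aligned}
v_r(t)&=v_\star+(v(0)-v_\star)\max\{1-t/T,0\}^2,\\
\rho(t)&=\rho_0e^{-\lambda t},\qquad\rho_0=\theta\min\{v(0),v_\star\},\\
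\gamma&=\sqrt{v_\star}\,\max\{2\lambda,8/T\}.
\end{aligned}\tag{11}
$$

The controller runs in stages $n=1,2,\dots$, with $t_1=0$. Stage $n$ starts at $t_n$, resets $z(t_n)=\varepsilon(t_n)$, and applies (6) with

$$
U=2^nU_0,\qquad \ell=2^n\ell_0.\tag{12}
$$

It ends at the first time $t=t_{n+1}$ at which one of two events occurs:

- (E1) $|\varepsilon(t)|=\frac{n}{n+1}\rho(t)$;
- (E2) $t=t_n+jT$ for an integer $j\ge2$, and $\varepsilon\not\equiv0$ on $[t-T,t]$.

Raising the gains at a sequence of error thresholds is an idea of Miller and Davison [11]. The difficulty here is that unsuccessful stages may build up a large unmeasured current.

**Proposition 3 (first main result).** Let Assumption 1 hold, let $\mu$ be unconstrained, and let the initial state be arbitrary with $v(0)>0$. The controller above has the following properties.

(i) Every maximal solution exists on $[0,\infty)$, has finitely many stages on bounded intervals, and satisfies $|v-v_r|<\rho$. In particular,

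$$
v(t)>(1-\theta)\min\{v(0),v_\star\}\quad(t\ge0),\qquad |v(t)-v_\star|<\rho_0e^{-\lambda t}\quad(t\ge T).
$$

(ii) If the data are bounded on $[0,\infty)$, there are finitely many stages, the states and $\mu$ are bounded, and $v\equiv v_\star$ after a finite time. Hence $\boldsymbol e\to0$ exponentially.

(iii) For given bounded data and reference (2), if $U_0$ and $\ell_0^2/U_0$ are large enough, then also $\sup_t|\boldsymbol e(t)|\to0$ as $\boldsymbol e(0)\to0$.

*Proof:* Let $[0,t_\infty)$ be the union of the stages of a maximal solution. Assume that the data are bounded there, which is automatic if $t_\infty<\infty$. We show that there are finitely many stages and that $t_\infty=\infty$.

*Step 1: bounds common to all stages.* By (E1), $|\varepsilon|<\rho$ on $[0,t_\infty)$. Thus $v$ stays in a compact subset of $(0,\infty)$, and $x_3$ is bounded by the third equation of (1). From (4),

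$$
\dot w=b\,(\mu-\tfrac12)+f,\qquad 0<b_-\le b\le b_+,\qquad |f|\le c_0(1+|w|),\tag{13}
$$

with constants independent of the stage. Also $|z|\le\rho_0$, since $z$ starts each stage at $\varepsilon$ and moves toward $\varepsilon$. By (13), $w$ cannot escape in finite time within a stage, and so neither can $x_1$. Hence $t_\infty=\infty$ if there are finitely many stages.

Suppose, for a contradiction, that there are infinitely many. Each has positive length, because $|\varepsilon(t_n)|\le\frac{n-1}{n}\rho(t_n)$.

*Step 2: a coarse bound on $w$.* Let $X_n=\max_{[0,t_{n+1}]}|w|$. On this interval $|\dot w|\le c_1(2^n+X_n)$, with $c_1$ independent of $n$. Take $n$ so large that $\tau=2^{-n/2}$ satisfies $\tau\le t_2$ and $c_1\tau\le\frac12$. By the mean value theorem, every subinterval of length $\tau$ contains a point where $|w|\le2\rho_0/\tau$. Therefore

$$
X_n\le2\rho_0/\tau+c_1\tau(2^n+X_n),
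$$

which gives $X_n\le(4\rho_0+2c_1)2^{n/2}$.

*Step 3: a uniform bound on $w$.* By Step 2, $|f|=O(2^{n/2})$ in stage $n$. For all large $n$, Proposition 2(a) therefore applies to that stage with

$$
\eta=0,\qquad A=\rho_0,\qquad m=\tfrac12b_-2^nU_0,\qquad M=2b_+2^nU_0.
$$

Let $W_n$ be the resulting bound. Since $|w(t_{n+1})|\le W_n$ and $M/\ell^2=O(2^{-n})$, we get $W_{n+1}\le(1+O(2^{-n}))W_n$. So $W_n$ is bounded, and $\tau_n:=3W_n/m=O(2^{-n})$.

*Step 4: the contradiction.* After $t_n+\tau_n$, (9) and (11) give

$$
\frac{d}{dt}|\varepsilon|\le-\frac\gamma2\sqrt{|\varepsilon|}\le-\lambda|\varepsilon|.
$$

From then on $|\varepsilon|/\rho$ does not increase, and $\varepsilon$ vanishes after a further time of at most $4\sqrt{\rho_0}/\gamma\le T/2$. Once $\tau_n\le T/2$, a stage that outlasts $\tau_n$ can therefore end by neither event.

So every sufficiently late stage lasts at most $\tau_n$ and ends by (E1). It follows that $t_\infty<\infty$. As $w$ is bounded, $\varepsilon/\rho$ is Lipschitz on $[0,t_\infty)$, and it changes by $O(2^{-n})$ during stage $n$. But (E1) requires a change of at least

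$$
\frac n{n+1}-\frac{n-1}n=\frac1{n(n+1)}.
$$

This is a contradiction.

We conclude that $t_\infty<\infty$ is impossible, which proves (i). For bounded data there is a last stage $n$. Event (E2) never occurs in it, so $v\equiv v_\star$ on $[t_n+T,\infty)$. Together with (3), this proves (ii).

*Step 5: stability.* The constant $c_0$ in (13) can be taken the same for all $|\boldsymbol e(0)|\le v_\star/2$. While $|w|\le1$, the first stage satisfies (8) with $\eta=0$, $m=2b_-U_0-2c_0$ and $M=2b_+U_0+2c_0$. For large $U_0$ and $\ell_0^2/U_0$, these constants meet the conditions of Proposition 2(b).

Take any $A>0$ with $3\gamma\sqrt A\le1$ and $A<\theta v_\star e^{-\lambda T}/4$, so that $A<\rho(T)/2$. If $\boldsymbol e(0)$ is small, then $|\varepsilon|<A$ and $|w|<3\gamma\sqrt A$, and $\varepsilon=0$ from time $T$ on. The first stage thus never ends. Since $A$ is arbitrary, $e_2$ and $\dot e_2$ tend to zero uniformly as $\boldsymbol e(0)\to0$. The last two equations of (3) give the same for $e_3$ and $e_1$. ∎

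**Remark 1.** The model is defined only for $v>0$, so this domain cannot be enlarged. Neither the load nor the currents are estimated, which is why the excitation condition anticipated in [1] does not arise.

### C. The domain under duty ratio limits

From now on Assumption 2 holds. Put

$$
\mathcal U=[-\mu_-,\ 1-\mu_+],\qquad \delta_0=\min\{\mu_-,1-\mu_+\}>0.
$$

The interval $\mathcal U$ is the control range left after the worst disturbance has been cancelled. It is the Pontryagin difference used in pursuit games [15].

Let $\Omega$ be the set of $p\in\mathcal X$ that some measurable input $u$ with values in $\mathcal U$ steers to the origin of (3) in finite time, without leaving $\mathcal X$. This definition involves no disturbance signal and no feedback.

**Proposition 4.** Let Assumption 2 hold.

(a) The set $\Omega$ is open and contains the origin. Each $p\in\Omega$ can be steered to the origin by an input with values in $\alpha\mathcal U$, for some $\alpha\in(0,1)$.

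(b) Let $\kappa\ge0$ and $0<\beta<v_\star$ satisfy

$$
(G+\kappa)v_\star(v_\star-\beta)\ge P,\tag{14}
$$

$$
\kappa\beta\Big[r+\frac{L_1}{C}\Big(G+\kappa+\sqrt{C/L_1+C/L_2}\Big)\Big]\le E\delta_0.\tag{15}
$$

Then $\Omega$ contains the ellipsoid

$$
L_1(e_1+\kappa e_2)^2+Ce_2^2+L_2e_3^2\le C\beta^2.\tag{16}
$$

*Proof:* (a) The error $e_3$ is a flat output in the sense of [16]. Indeed, reading (3) from the last equation to the first expresses $\boldsymbol e$ through $(e_3,\dot e_3,\ddot e_3)$ by a local diffeomorphism fixing zero. It also expresses $u$ as a smooth function of $e_3$ and its first three derivatives, vanishing at zero.

For small $p$, let $e_3$ be the polynomial of degree at most five whose value and first two derivatives correspond to $p$ at $t=0$ and vanish at $t=1$. Its coefficients tend to zero with $p$. Hence some open ball $B_0$ about the origin can be steered to the origin with inputs in $\frac12\mathcal U$.

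Now let $u$ steer $p\in\Omega$ to the origin. By continuous dependence, for $\alpha\in(\frac12,1)$ close to $1$, the input $\alpha u$ steers a neighborhood of $p$ into $B_0$. Both claims follow.

(b) We use active damping [17]. Put $\xi=e_1+\kappa e_2$ and $\chi=G+\kappa-P/(vv_\star)$. On (16) we have $|e_2|\le\beta$, so $0\le\chi\le G+\kappa$ by (14). Choose

$$
Eu=-r\kappa e_2-\frac{\kappa L_1}{C}(\xi-\chi e_2-e_3).
$$

The Cauchy–Schwarz inequality gives $|\xi-e_3|\le\beta\sqrt{C/L_1+C/L_2}$. Thus $|u|\le\delta_0$ by (15). System (3) becomes

$$
L_1\dot\xi=-r\xi-e_2,\qquad C\dot e_2=\xi-\chi e_2-e_3,\qquad L_2\dot e_3=e_2-R_2e_3.
$$

The energy $H=\frac12(L_1\xi^2+Ce_2^2+L_2e_3^2)$ satisfies $\dot H\le-R_2e_3^2$, so (16) is invariant. Moreover, $e_3\equiv0$ forces $e_2\equiv\xi\equiv0$. By LaSalle's principle, every solution in (16) enters $B_0$. ∎

**Remark 2.** If $0<RP<v_\star^2$, take $\kappa=0$ and $\beta=v_\star-RP/v_\star$. Then (16) is the closure of (5). The open set $\Omega$ therefore strictly contains (5), however small $\delta_0$ is. For any $P$, conditions (14) and (15) hold with a nonnegative $\kappa>P/v_\star^2-G$ and a small $\beta$.

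### D. Stability analysis under duty ratio limits

For $p\in\Omega$, fix $\alpha$ and an input $\bar u$ as in Proposition 4(a). Let $\bar{\boldsymbol e}$ be the resulting trajectory, and extend $\bar u$ and $\bar{\boldsymbol e}$ by zero. For $p=0$, take both to be zero. The *loop for $p$* is (6) with

$$
v_r=v_\star+\bar e_2,\qquad U=\tfrac12,\qquad \ell^2=8b,\qquad \gamma^2=b\delta/96,\tag{17}
$$

where $\delta=(1-\alpha)\delta_0$. It always gives $\mu\in[0,1]$.

**Proposition 5.** Let Assumption 2 hold and let $p\in\Omega$. There are a radius $a(p)>0$, a compact subset of $\mathcal X$ and a time $T_p$ with the following properties, uniformly over the admissible disturbances.

(a) If $|\boldsymbol e(0)-p|<a(p)$, the loop for $p$ keeps $\boldsymbol e$ in that compact set and gives $v=v_\star$ for $t\ge T_p$. Moreover, $\sup_t|\boldsymbol e-\bar{\boldsymbol e}|\to0$ as $\boldsymbol e(0)\to p$.

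(b) Suppose that the voltage reading has a measurable error bounded by a sufficiently small $\nu$. From the same initial errors, $\boldsymbol e$ stays in the same set, and $|v-v_\star|\le(1+2\ell^2/\gamma^2)\nu$ for $t\ge T_p$.

*Proof:* (a) Use $(e_2,\dot e_2,e_3)$ as coordinates on $\mathcal X$. By (3), $\ddot e_2=bu+\Phi(e_2,\dot e_2,e_3)$ with $\Phi$ smooth. Write $\bar\Phi$ for its value along $\bar{\boldsymbol e}$, and put $\tilde e_3=e_3-\bar e_3$. Then

$$
\dot w=b(\mu-\mu^\star-\bar u)+\Phi-\bar\Phi,\qquad L_2\dot{\tilde e}_3=\varepsilon-R_2\tilde e_3,
$$

and $\mu^\star+\bar u\in[\delta,1-\delta]$.

The orbit of $\bar{\boldsymbol e}$ is compact. For all small $A$, the tube

$$
|\varepsilon|\le A,\qquad|w|\le3\gamma\sqrt A,\qquad|\tilde e_3|\le A/R_2
$$

therefore lies in a compact subset of $\mathcal X$, and $|\Phi-\bar\Phi|\le b\delta/2$ in it. If the third inequality holds initially, it persists as long as the first one holds.

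In the tube, (8) holds with $\eta=0$, $M=b$ and $m=b\delta/2=48\gamma^2$. Proposition 2(b) applies whenever $\boldsymbol e(0)$ is close enough to $p$. Fixing one $A$ gives $a(p)$ and $T_p$. Letting $A\to0$ gives the last claim.

(b) Let $z,\sigma$ be computed by (6) from the true $\varepsilon$, and let $\hat z,\hat\sigma$ be computed from the noisy reading. If $\hat z-z>\nu$, then $\dot{\hat z}\le\dot z$, because $\lceil\cdot\rfloor^{1/2}$ is increasing. With the symmetric statement, this gives $|\hat z-z|\le\nu$. Hence

$$
|\hat\sigma-\sigma|\le\eta:=(1+2\ell^2/\gamma^2)\nu.
$$

So (8) holds in the tube with this $\eta$, and Proposition 2(b) applies when $\eta<A$. ∎

It remains to select a loop without knowing the inductor current, and to show that no controller does better. Covering a region by tubes around planned trajectories is the idea behind LQR-trees [18].

**Proposition 6 (second main result).** Let Assumption 2 hold and require $\mu\in[0,1]$.

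(i) There is one causal controller, whose only measured signal is $v$, that regulates robustly from every point of $\Omega$. It gives $v\equiv v_\star$ after a finite time, uniform over the disturbances and over compact subsets of $\Omega$. It also makes $\boldsymbol e=0$ Lyapunov stable.

(ii) No causal controller regulates robustly from a point outside $\Omega$, even if it knows the full state and the past and present disturbances.

*Proof:* (i) Choose compact sets $K_j\subset\operatorname{int}K_{j+1}$ with union $\Omega$, such that $0\in\operatorname{int}K_1$ and $K_3$ lies in the open ball of radius $a(0)$ about the origin. For each $j\ge4$, choose:

- a finite set $\Lambda_j\subset K_j$ such that the open balls of radius $a(p)/4$ about the points $p\in\Lambda_j$ cover $K_j$;
- a number $q_j>0$ smaller than all these radii, and smaller than $\operatorname{dist}(K_i,\mathbb R^3\setminus K_{i+1})$ for all $i\le j$.

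For a time $s_j>0$, estimate the initial error by

$$
\hat p_j=\Big(C\,\frac{v(s_j)-v(0)}{s_j}+g(v(0))-g(v_\star)+e_3(0),\ \ v(0)-v_\star,\ \ e_3(0)\Big).
$$

For $|u|\le1$, both $\dot{\boldsymbol e}$ and $\ddot v$ are bounded on $K_{j+1}$. We can therefore choose $s_j$, strictly decreasing to zero, such that for every such input

$$
\boldsymbol e(0)\in K_j\ \Longrightarrow\ |\hat p_j-\boldsymbol e(0)|<q_j\ \text{ and }\ \max_{t\le s_j}|\boldsymbol e(t)-\boldsymbol e(0)|<q_j.\tag{18}
$$

The controller starts with the loop for $0$. At time $s_j$ it tests whether $\hat p_j\in K_{j-2}$, so tests with larger indices come earlier. If test $j$ fails and all earlier tests have passed, it takes the first $p\in\Lambda_j$ with $|\hat p_j-p|<a(p)/2$, if there is one. It then starts the loop for $p$, with the clock and the filter reset. There is at most one switch.

Let $\boldsymbol e(0)\in K_i$. By (18) and the choice of $q_j$, two facts hold:

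- every test with $j\ge i+3$ passes;
- if $\boldsymbol e(0)\in K_j$ and test $j$ passes, then $\boldsymbol e(0)\in K_{j-1}$.

If all tests pass, downward induction gives $\boldsymbol e(0)\in K_3$, and Proposition 5 applies to the loop for $0$.

Otherwise there is an earliest failure, with index $j\le i+2$, and the same induction gives $\boldsymbol e(0)\in K_j$. By the covering and (18), a suitable $p\in\Lambda_j$ exists. For the chosen one,

$$
|\boldsymbol e(s_j)-p|<2q_j+a(p)/2<a(p).
$$

So Proposition 5 applies from time $s_j$ on.

Only finitely many pairs $(j,p)$ can occur for $\boldsymbol e(0)\in K_i$, which gives the uniformity. If $\boldsymbol e(0)\in K_1$, there is no switch, and stability follows from Proposition 5(a).

(ii) Suppose that a causal controller regulates robustly from $p$. Then there are a compact set $K\subset\mathcal X$ and a time $T'$ such that every solution stays in $K$ and has $\boldsymbol e(T')\in\frac12B_0$. Here $B_0$ is the ball from the proof of Proposition 4.

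Divide $[0,T']$ into intervals of equal length $\Delta$. Let $\bar\mu_k$ be the mean of $\mu$ on the $k$th interval, and let $\pi_k$ be the point of $[\mu_-,\mu_+]$ nearest to $\bar\mu_k$. Put $\pi_0=\mu_-$, and set $\mu^\star=\pi_{k-1}$ on the $k$th interval. By causality, this defines a signal and a corresponding solution, one interval at a time. The signal is admissible, since it is realized in (2) by $d_2=d_3=0$ and a suitable $d_1$.

Let $u_\Delta=\bar\mu_k-\pi_k$ on the $k$th interval. Since $\bar\mu_k\in[0,1]$, this input has values in $\mathcal U$. The function

$$
\Gamma(t)=\int_0^t(\mu-\mu^\star-u_\Delta)\,ds
$$

equals $\Delta(\pi_k-\pi_0)$ at $t=k\Delta$, and $|\dot\Gamma|\le2$. Hence $|\Gamma|\le3\Delta$.

Let $\boldsymbol e_\Delta$ solve (3) from $p$ with input $u_\Delta$. Let $c$ be a Lipschitz constant of the drift of (3) on a compact neighborhood of $K$ in $\mathcal X$. The input enters (3) with a constant coefficient, so Gronwall's inequality gives

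$$
|\boldsymbol e-\boldsymbol e_\Delta|\le3\Delta\,(E/L_1)\exp(cT')
$$

while $\boldsymbol e_\Delta$ stays in that neighborhood. For small $\Delta$, it therefore stays there on $[0,T']$ and ends in $B_0$. Thus $p\in\Omega$. ∎

**Remark 3.** The scope of the two main results is as follows.

- If $\mu_-=\mu_+$, then $\Omega$ consists of all errors that any duty signal in $[0,1]$ can regulate. In general, Proposition 6(ii) refers to the full disturbance class of Assumption 2. A smaller, predictable class may allow a larger domain.
- Once $v\equiv v_\star$, (3) shows that $E(\mu-\mu^\star)$ is a decaying exponential. Exact regulation under duty limits thus requires $\mu^\star$ to approach $[0,1]$. It also requires $\mu$ to reproduce the jumps of $\mu^\star$, so a continuous duty signal cannot achieve it for this class.
- The trajectories used in Proposition 6 are chosen offline, and no complexity bound is claimed.
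- The noise bound concerns the fixed-gain loops. The two switching rules are analyzed for exact voltage readings.

## IV. Numerical results

We evaluate (14) and (15) directly, and report no simulation or experiment. The circuit is that of [1, Table I]:

- $E=30$ V and $v_\star=20$ V;
- $L_1=L_2=110\ \mu$H and $C=1200\ \mu$F;
- $r=0.15\ \Omega$, $R=5\ \Omega$, $R_2=20\ \Omega$ and $I=1$ A.

In the undisturbed steady state, $E\mu^\star=20.9+0.0075P$ volts, with $P$ in watts. We allow all disturbances that move $E\mu^\star$ by at most $1.2$ V.

| $P$ (W) | Voltage radius in (5) (V) | $\kappa$ (S) | Radius $\beta$ in (16) (V) | Left side of (15) (V) | $E\delta_0$ (V) |
|---|---|---|---|---|---|
| 20 | 15 | 0.6 | 18.75 | 7.33 | 7.75 |
| 80 | no domain | 0.7 | 15.5 | 7.17 | 7.30 |
| 200 | no domain | 0.8 | 10 | 5.36 | 6.40 |

**Case 1.** At the load of $20$ W used in [1], the ellipsoid (16) has about $1.95$ times the volume of (5). It reaches down to $1.25$ V instead of $5$ V, and the duty limits are respected.

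**Case 2.** From $80$ W on, the condition $RP<v_\star^2$ fails and [1] gives no domain. At $200$ W, the robust domain still contains an ellipsoid of voltage radius $10$ V.

## V. Conclusion

For the averaged buck converter with ZIP load and power line, the ellipsoidal domain of [1] has been replaced by the best possible domain in two settings. Without duty limits, voltage feedback regulates from every state with positive voltage and needs no knowledge of the circuit, the load or the disturbances. With duty limits and Assumption 2, the largest robust domain is exactly $\Omega$, and one voltage-feedback controller attains it.

Three questions are not settled here:

- the largest domain under duty limits when the load is known only to lie in a range;
- the behavior of the switching rules under noise and sampling;
- the effect of current limits and discontinuous conduction.
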